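# Estimation of the MMSE from Noisy Samples in Arbitrary Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the minimum mean squared error (MMSE) of an additive noise channel can be estimated from $n$ outputs, when the noise law is known and the input law is not. For Gaussian noise, Brown's identity reduces the task to estimating a Fisher information. Here the noise is general, and no lower bound on its characteristic function is assumed. First, uniformly consistent estimation under a power constraint is shown to be possible if and only if the noise has a density. Second, for exponential tails and noise densities with $s$ derivatives in $L^1$, the worst-case minimax error is shown to be $n^{-\min\{s/(s+1),\,2s/(4s+1)\}}$, up to logarithmic factors, for every $s>0$. This is polynomially smaller than the worst-case excess risk of any learned denoiser. Third, the parametric rate is attained, up to logarithmic factors, for every log-concave noise.

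## I. Introduction

The subject of this work is the channel $Y=X+Z$, where $X\sim P$ and $Z\sim\mu$ are independent real random variables and $\mathbb E[Z^2]<\infty$. The noise law $\mu$ is known, the input law $P$ is unknown, and only independent outputs $Y_1,\dots,Y_n$ are observed. The quantity to be estimated is
$$
\operatorname{mmse}(P,\mu)=\mathbb E\big[(X-\mathbb E[X|Y])^2\big].
$$
For a class $\mathcal P$ of inputs, the minimax error is
$$
\mathcal R_n(\mu,\mathcal P)=\inf_{m_n}\sup_{P\in\mathcal P}\mathbb E\,|m_n-\operatorname{mmse}(P,\mu)|,
$$
where the estimator $m_n$ may be randomized.

For standard Gaussian noise, Brown's identity [2] states that the MMSE is one minus the Fisher information of $Y$. Estimation of the Fisher information goes back to Bhattacharya [3]. Donoho [4] showed that, without assumptions, it admits only lower confidence bounds. Cao, Dytso, Fauß, Poor, and Feng [1] showed that Gaussian noise supplies enough regularity, and obtained MMSE estimators with polynomial rates.

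This raises the question of whether Gaussian noise is essential. For other noise laws, Brown's identity is unavailable. Moreover, recovering $P$ can be logarithmically slow or impossible. The main result of this paper is that the MMSE can nevertheless be estimated at a polynomial rate for all light-tailed noise of smoothness $s>0$, and that the optimal exponent is
$$
\gamma=\min\Big\{\frac{s}{s+1},\ \frac{2s}{4s+1}\Big\}. \tag{1}
$$
In contrast to deconvolution, smoother noise gives a better guarantee.

The results are arranged as follows.

- *Section II* reviews existing methods.
- *Section III* develops a substitute for Brown's identity. Theorem 1 identifies the noise laws for which uniformly consistent estimation is possible.
- *Section IV* constructs a debiased estimator. Theorem 2 shows that it attains the exponent (1).
- *Section V* proves in Theorem 3 that this exponent is optimal, and that it cannot be attained by learning a denoiser.
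- *Section VI* treats log-concave noise in Theorem 4 and gives examples.
- *Section VII* summarizes the results and their limits.

*Notation.* Constants $c,C>0$ depend only on the parameters $s,L$ introduced below, and $n$ is assumed to exceed such a constant. We write $x\lesssim y$ for $x\le C(\log n)^C y$. We set $\Delta_tq=q(\cdot+t)-q$, $H^2(f,w)=\int(\sqrt f-\sqrt w)^2$, $U_a=a^{-1}1_{[0,a]}$, and $0/0=0$. The operator and Hilbert–Schmidt norms are denoted by $\|\cdot\|$ and $\|\cdot\|_{\rm HS}$.

## II. Available Estimators

For Gaussian noise, the clipped estimator of [1] has a guaranteed exponent below $1/6$. Nearly parametric bounds on the excess risk of empirical Bayes denoisers are also known [5]. Both results use the fact that the posterior mean is a function of the output score.

For other noise laws, Raphan and Simoncelli [6] expressed the posterior mean through a linear operator applied to the output density. Torres [7] developed an existence theory and a calculus for such operators. For additive noise with characteristic function $u$, the operator has Fourier symbol proportional to $u'/u$. This symbol has a pole at every isolated zero of $u$, so the formula does not by itself yield error bounds.

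One can instead estimate $P$ first, as in [10], and inherit the rates of deconvolution. These rates are logarithmic for supersmooth noise [8], and they require lower bounds on $|u|$ or structural assumptions on its zeros [9].

Finally, debiased estimators are optimal for smooth integral functionals of a density and its derivatives [11]–[13], and for the entropy of a density that may vanish [14]. We borrow the principle of debiasing from these works. Their results do not apply here, because the MMSE depends nonlocally on the output density. To our knowledge, its minimax rate for general noise has not been determined before.

## III. A Substitute for Brown's Identity

Suppose that $\mu$ has a density $p$, and let
$$
f=p*P,\qquad g=(zp)*P,
$$
where $zp$ denotes the function $z\mapsto zp(z)$. Then $\mathbb E[Z|Y=y]=g(y)/f(y)$. Estimating $X$ from $Y$ is equivalent to estimating $Z$, so
$$
\operatorname{mmse}(P,\mu)=\mathbb E[Z^2]-J,\qquad J=\int\frac{g^2}{f}=\max_h\int(2hg-h^2f). \tag{2}
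$$
For standard Gaussian noise, $g=-f'$ and $J$ is the Fisher information.

### A. Existence of Consistent Estimators

**Theorem 1.** *Let $0<\operatorname{Var}(Z)<\infty$ and $\mathcal P_2=\{P:\mathbb E[X^2]\le1\}$. If $\mu$ has a density, then $\mathcal R_n(\mu,\mathcal P_2)\to0$. Otherwise, $\inf_n\mathcal R_n(\mu,\mathcal P_2)>0$.*

*Proof:* The proof is given in Appendix A.

The first statement holds even if different inputs produce the same output law.

### B. Recovering $g$ from $f$

Let $\mu$ be any probability measure on $[-R,R]$, and let $\Omega=[-2R,2R]$. Define $A,B:L^2[-R,R]\to L^2(\Omega)$ by
$$
A\nu=\mu*\nu,\qquad B\nu=(z\mu)*\nu .
$$
For $0<\delta\le e^{-e}$, put
$$
S=B\,(A^*A+\delta^2)^{-1}A^*. \tag{3}
$$
Thus $S$ deconvolves with a ridge penalty and then convolves with $z\mu$. The first step can have norm of order $1/\delta$, but the composition is much better behaved.

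**Lemma 1.** *There is an absolute constant $C_0$ such that, with $\Lambda=C_0R\log\log(1/\delta)$,*
$$
\|S\|\le\Lambda,\qquad \|SA-B\|\le\Lambda\delta .
$$

*Proof:* The proof is given in Appendix B.

Lemma 1 rests on a bound for $u'v$ in terms of $uv$, where $u$ and $v$ are entire functions. For polynomials, sharp inequalities of this type are due to Erdélyi and Szabados [15].

## IV. A Debiased Estimator

Fix $s>0$ and $L\ge1$, and let $r=\lfloor s\rfloor+1$. Let $\mathcal P(L)$ be the class of inputs with $\mathbb E[e^{|X|/L}]\le2$. Let $\mathcal Z_s(L)$ be the class of noise densities with
$$
\mathbb E[e^{|Z|/L}]\le 2,\qquad \|\Delta_t^rp\|_1\le L|t|^s\quad\text{for all }t .
$$
The input need not have a density, and $f$ may vanish.

### A. Construction of the Estimator

Set
$$
\eta=n^{-\gamma},\quad \ell=\eta^{1/s},\quad a=\eta^{1/\min(s,1)},\quad \delta=n^{-3},\quad R=20L\log n .
$$
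The exponent (1) is the largest one for which
$$
\frac1{n\ell}\le\eta\qquad\text{and}\qquad\frac1{n\sqrt\ell}\le\eta^2. \tag{4}
$$
Note also that $a\ge1/n$.

Appendix C reduces the problem to the case $|X|,|Z|\le R/2$, which is assumed here. At the cost of a constant factor, suppose that five batches of $n$ samples are available. Add independent uniform variables on $[0,a]$ to the samples in batches 1, 2, and 5. These samples then have density $f_a=U_a*f$.

*Step 1 (pilot).* Divide $\Omega$ into $\lceil4R/\ell\rceil$ equal intervals, and let $V_0$ be the space of piecewise polynomials of degree less than $r$ on this mesh. Take an $\eta$-net of minimal size of the $L^1$ ball of radius 2 in $V_0$. Let $\mathcal F$ consist of the densities $q_+/\int q_+$, where $q$ belongs to the net and $\int q_+\ge1/2$.

Birgé's theorem on selection by testing [16], valid for any finite family and any sampling density, provides an estimator $\tilde f\in\mathcal F$ based on batch 1 with
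$$
\mathbb E H^2(f_a,\tilde f)\le C\Big(\min_{q\in\mathcal F}H^2(f_a,q)+\frac{1+\log|\mathcal F|}{n}\Big). \tag{5}
$$

*Step 2 (partition and weight).* Put $w_0=\tilde f+\eta$ on $\Omega$. Cut the mesh intervals wherever $w_0$ crosses a level $2^j\eta$, $j\ge1$, and call the resulting partition $\mathcal I$. Let $N_I$ be the number of samples of batch 2 in $I\in\mathcal I$. On $I$, define
$$
w=w_0+\frac1{|I|}\Big(\frac{N_I+3\log n}{n}-4\int_Iw_0\Big)_+ . \tag{6}
$$
Let $V$ be the space of piecewise polynomials of degree less than $r$ on $\mathcal I$, and let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto $V$.

*Step 3 (two estimates of $g$).* Let $\hat f_1$ and $\hat f_2$ be the kernel estimates $n^{-1}\sum_iU_a(\cdot-Y_i)$ computed from batches 3 and 4. Put $\hat g_j=\Pi S\hat f_j$.

*Step 4 (debiasing).* With $Y_1',\dots,Y_n'$ denoting batch 5, let
$$
J_n=2\int_\Omega\frac{\hat g_1\hat g_2}{w}-\frac1n\sum_{i=1}^n\frac{\hat g_1(Y_i')\,\hat g_2(Y_i')}{w(Y_i')^2}. \tag{7}
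$$
The estimator $m_n$ is $\mathbb E[Z^2]-J_n$, projected onto $[0,R^2]$.

### B. Convergence of the Estimator

**Theorem 2.** *For every $s>0$, every $p\in\mathcal Z_s(L)$, and every $P\in\mathcal P(L)$,*
$$
\mathbb E\,|m_n-\operatorname{mmse}(P,p)|\le C(\log n)^C\,n^{-\gamma}.
$$

*Proof:* The proof is given in Appendix C.

**Remark 1.** Because $S$ is nonlocal, it can carry sampling error from regions where $f$ is large to regions where $f$ is small. There, $\hat g_j/w$ can be far outside the range of the posterior mean. It is deliberately left unclipped. The errors of the two independent factors in (7) then cancel on average across the partition.

## V. Lower Bounds

A learned denoiser is a function $\hat x_n$ constructed from $Y_1,\dots,Y_n$. Its excess risk is $\mathbb E[(X-\hat x_n(Y))^2]-\operatorname{mmse}(P,\mu)$, where $(X,Y)$ is a fresh pair.

**Theorem 3.** *Let $\mathcal P_0$ be the class of inputs on $[0,6]$. For every $s>0$, there are $L_0$ and compactly supported densities $p_1,p_2\in\mathcal Z_s(L_0)$, not depending on $n$, such that:*

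1. *$\mathcal R_n(p_1,\mathcal P_0)\gtrsim n^{-2s/(4s+1)}$;*
2. *under $p_1$, every learned denoiser has excess risk $\gtrsim n^{-s/(2s+1)}$ for some $P\in\mathcal P_0$;*
3. *if $s\le1$, then $\mathcal R_n(p_2,\mathcal P_0)\gtrsim n^{-s/(s+1)}$.*

*Proof:* The proof is given in Appendix D.

Theorems 2 and 3 together give the main result.

**Corollary 1.** *For every $s>0$ and all sufficiently large $L$,*
$$
n^{-\gamma}\lesssim\sup_{p\in\mathcal Z_s(L)}\mathcal R_n(p,\mathcal P(L))\lesssim n^{-\gamma}.
$$
*Equivalently, accuracy $\varepsilon$ requires $\max\{\varepsilon^{-1-1/s},\varepsilon^{-2-1/(2s)}\}$ samples in the worst case, up to logarithmic factors.*

**Remark 2.** For every $s$, we have $\gamma>s/(2s+1)$. Hence training a denoiser and reporting its risk is polynomially suboptimal, even if that risk could be evaluated exactly. A gap of this kind between estimating and attaining an optimal risk is known in high-dimensional linear regression [18].

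## VI. Log-Concave Noise and Examples

The exponent $\gamma$ describes the hardest noise in $\mathcal Z_s(L)$. Shape constraints can improve it.

**Theorem 4.** *For every log-concave density $p$, we have $\mathcal R_n(p,\mathcal P(L))\lesssim n^{-1/2}$, with constants depending on $p$ and $L$.*

*Proof:* The proof is given in Appendix E.

The following table lists some resulting upper bounds, with logarithms omitted. Exponential tails are assumed throughout.

| Noise | Result used | Error |
|---|---|---|
| Gaussian, Laplace, logistic, uniform, exponential | Theorem 4 | $n^{-1/2}$ |
| Gaussian plus any independent interference | Theorem 2, all $s$ | $n^{-1/2+\epsilon}$ for all $\epsilon>0$ |
| Any density of bounded variation | Theorem 2, $s=1$ | $n^{-2/5}$ |
| Sinusoid with uniform phase; $\chi^2_1$ | Theorem 2, $s=1/2$ | $n^{-1/3}$ |

By contrast, impulsive noise that equals zero with probability strictly between 0 and 1 admits no uniformly consistent estimator over $\mathcal P_2$, by Theorem 1.

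## VII. Conclusion

The MMSE can be estimated from channel outputs without Gaussian noise and without consistent recovery of the input law. A noise density is necessary and sufficient for uniform consistency, and its $L^1$ smoothness determines the worst-case exponent (1). The logarithmic factors have not been optimized, and the pilot estimator has not been designed for computational efficiency. Exact rates for heavy-tailed inputs and for vector channels are not addressed.

## Appendix A. A Proof of Theorem 1

*Sufficiency.* Let $u,v,\tilde v$ be the characteristic functions of $\mu,P,\tilde P$. If $P$ and $\tilde P$ have the same output law, then $u$ vanishes on the open set $\{v\ne\tilde v\}$, and so does $u'$. Hence $u'v=u'\tilde v$. The two inputs therefore have the same $g$ and the same MMSE.

Next, let $P_k\to P$ weakly. Then $q*P_k\to q*P$ in $L^1$ for every $q\in L^1$, by Skorokhod's representation and the $L^1$ continuity of translation. Apply this to $p$, $zp$, and $z^2p$, and note that $g_k^2/f_k\le(z^2p)*P_k$. Generalized dominated convergence along almost everywhere convergent subsequences gives $J_k\to J$. Thus the MMSE is weakly continuous in $P$.

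Since $\mathcal P_2$ is weakly compact, these two facts imply that the MMSE is a uniformly continuous function of the output law in Kolmogorov distance. Choose an input in $\mathcal P_2$ whose output distribution function is closest to the empirical one, up to $1/n$, and report its MMSE. The Dvoretzky–Kiefer–Wolfowitz inequality and the bound $\operatorname{mmse}\le\operatorname{Var}(Z)$ give uniform consistency.

*Necessity.* Write $\mu=(1-\alpha)\mu_{\rm a}+\alpha\mu_{\rm s}$, where $\alpha>0$, $\mu_{\rm a}$ has a density, and $\mu_{\rm s}$ is carried by a Lebesgue null set $N$. Let $P=\mathcal N(0,1/2)$, and let $P_k$ be the empirical law of $k$ independent draws $x_1,\dots,x_k$ from $P$. Almost surely, $P_k\to P$ weakly and $P_k\in\mathcal P_2$ eventually.

By Fubini's theorem, $\mu_{\rm s}(N+t)=0$ for almost every $t$. Consequently, under the input $P_k$, an output produced by the singular component almost surely lies in exactly one set $N+x_j$, which identifies the input. An output produced by $\mu_{\rm a}$ almost surely lies in none of these sets. Hence, by the continuity proved above,
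$$
\operatorname{mmse}(P_k,\mu)\le(1-\alpha)\operatorname{mmse}(P_k,\mu_{\rm a})\to(1-\alpha)\operatorname{mmse}(P,\mu_{\rm a}).
$$

This limit is strictly smaller than $\operatorname{mmse}(P,\mu)$. Otherwise, the rule $h(y)=\mathbb E[Z|Y=y]$ for $(P,\mu)$ would have zero error under $\mu_{\rm s}$. Then, for some $z$, we would have $h(x+z)=z$ for almost every $x$. So $h$ would be constant, and $\operatorname{Var}(Z)=\operatorname{Cov}(h(Y),Y)=0$, a contradiction.

Finally, $n$ draws from $P_k$ use distinct indices with probability at least $1-n^2/k$, and in that case they are independent with law $P$. The sample law averaged over $P_k$ is therefore within total variation $n^2/k$ of the sample law under $P$. Letting $k\to\infty$ gives a positive lower bound that does not depend on $n$. ∎

## Appendix B. A Proof of Lemma 1

In this appendix, all constants are absolute. Put $T=\log(1/\delta)$.

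*A pointwise bound.* Let $u,v$ be entire, with $|u(z)|\le e^{|z|}$ and $|u(z)v(z)|\le Me^{3|z|}$. We claim that
$$
|u'(0)v(0)|\le C\,(M+\delta|v(0)|)\log T. \tag{8}
$$
This is trivial if $v(0)=0$. If $u(0)=0$, it follows from Cauchy's estimate for $(uv)'(0)$. Otherwise, normalize $v(0)=1$, and put $\epsilon=M+\delta$ and $\alpha=\log(\epsilon/|u(0)|)\ge0$.

Let $z_j$ be the zeros of $u$. Jensen's formula for $uv$ gives
$$
\sum_{|z_j|<\rho}\log\frac{\rho}{|z_j|}\le\alpha+3\rho\qquad(\rho>0).
$$
A nonempty sum of numbers that are at least 2 is at most their product. Taking $\rho=2$ therefore gives $\sum_{|z_j|\le1}|z_j|^{-1}\le e^{\alpha+6}$. Replacing $\rho$ by $e\rho$ shows that at most $\alpha+3e\rho$ zeros satisfy $|z_j|\le\rho$. Summation by parts then yields
$$
\sum_{|z_j|<T}\frac1{|z_j|}\le e^{\alpha+6}+\alpha+3e(1+\log T). \tag{9}
$$

On the disc $|z|<T$, factor $u=bu_0$, where $b$ is the Blaschke product of the zeros in the disc. Then $|b'(0)/b(0)|$ is at most the sum in (9). The function $u_0$ has no zeros in the disc, and it satisfies $|u_0|\le e^T$ and $|u_0(0)|\ge|u(0)|\ge e^{-\alpha-T}$. Carathéodory's inequality for $T-\log u_0$, which has nonnegative real part, gives
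$$
|u_0'(0)/u_0(0)|\le\frac2T(2T+\alpha).
$$
Adding the two bounds and multiplying by $|u(0)|=\epsilon e^{-\alpha}$ proves (8).

*Integration.* By scaling, take $R=1$. Let $u,v$ be the Fourier transforms of $\mu$ and of $\nu\in L^2[-1,1]$. For real $t$, let $M(t)=\sup_{z\in\mathbb C}|(uv)(t+z)|e^{-3|z|}$. The mean value inequality on unit discs gives
$$
M(t)^2\le C\int_{\mathbb C}|(uv)(t+z)|^2e^{-6|z|}\,d^2z .
$$
Since $\mu*\nu$ is supported on $[-2,2]$, Plancherel's theorem gives $\|(uv)(\cdot+z)\|_2\le e^{2|z|}\|uv\|_2$. Hence $\|M\|_2\le C\|uv\|_2$. Apply (8) to $u(t+\cdot)$ and $v(t+\cdot)$, take $L^2$ norms in $t$, and undo the scaling. The result is
$$
\|B\nu\|_2^2\le\Lambda^2\big(\|A\nu\|_2^2+\delta^2\|\nu\|_2^2\big).
$$

With $D=A^*A+\delta^2$, this says that $\|BD^{-1/2}\|\le\Lambda$. Also, $\|D^{-1/2}A^*\|\le1$ and $\|D^{-1/2}\|\le1/\delta$. The lemma follows from $S=BD^{-1}A^*$ and $B-SA=\delta^2BD^{-1}$. ∎

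## Appendix C. A Proof of Theorem 2

### A. Truncation and Approximation

Fix a smooth function $\chi$ with $1_{[-1/4,1/4]}\le\chi\le1_{[-1/2,1/2]}$. Multiply both $P$ and $p$ by $\chi(\cdot/R)$ and renormalize. The original law of $(X,Z)$ is a mixture of the truncated law and a remainder of weight at most $4n^{-5}$. The sample laws therefore differ by $O(n^{-4})$ in total variation.

The two MMSEs differ by $O(1/n)$. In one direction, discard the remainder. In the other, use the optimal estimator of $Z$ for the truncated law, which is bounded by $R$, and bound its loss on the remainder by the Cauchy–Schwarz inequality. Since $0\le m_n\le R^2$, it suffices to construct and analyze the estimator for the truncated laws.

Let $g_a=U_a*g$. Multiplication by a function with $r$ bounded derivatives is bounded on the Besov space $B^s_{1,\infty}$ [20]. Thus $\|q\|_1\lesssim1$ and $\|\Delta_t^rq\|_1\lesssim|t|^s$ for $q=p$ and $q=zp$. By convolution, the same holds for $f,g,f_a,g_a$. We use three standard consequences [19], [20]:

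- (F1) $\|\Delta_tq\|_1\lesssim t^{\min(s,1)}\log(2/t)$ for $0<t\le1$ (Marchaud's inequality).
- (F2) The $L^1$ distance from $q$ to $V_0$ is $\lesssim\ell^s=\eta$ (Whitney's theorem).
- (F3) If $s>1$, then $\|q\|_\infty\lesssim1$ (Besov embedding).

Let $J_a=\int g_a^2/f_a$. Since $|g|\le Rf$ and $|g_a|\le Rf_a$, the maximum in (2) can be restricted to $|h|\le R$ for both pairs. By (F1),
$$
|J-J_a|\le2R\|g-g_a\|_1+R^2\|f-f_a\|_1\lesssim\eta. \tag{10}
$$

### B. The Weight

The volumetric bound gives $\log|\mathcal F|\le\dim(V_0)\log(1+4/\eta)\lesssim1/\ell$. By (F2), some member of $\mathcal F$ is at $L^1$ distance $\lesssim\eta$ from $f_a$. Since $H^2$ is at most the $L^1$ distance, (4) and (5) give
$$
\mathbb EH^2(f_a,\tilde f)\lesssim\eta. \tag{11}
$$
Members of $\mathcal F$ are bounded by $C/\ell$, so only $O(\log n)$ levels are used in Step 2. Each level is crossed fewer than $r$ times inside each mesh interval. Hence $|\mathcal I|\lesssim1/\ell$.

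Let $F_I=\int_If_a$ and $b_I=(N_I+3\log n)/n$. By Chernoff's bound, with probability at least $1-1/n$,
$$
\frac{F_I}2\le b_I\le2F_I+\frac{6\log n}{n}\qquad\text{for all }I\in\mathcal I. \tag{12}
$$
From now on, condition on batches 1 and 2 and assume (12).

Let $w_I=\inf_Iw$. Since $w_0$ varies by at most a factor of 2 on $I$, (6) gives
$$
|I|w_I\ge\frac12\int_Iw_0+\Big(b_I-4\int_Iw_0\Big)_+\ge\frac{b_I}8 .
$$
Therefore,
$$
\sup_Iw\le2w_I,\qquad w_I\ge\eta,\qquad F_I\le16|I|w_I,\qquad \frac1n\le8|I|w_I. \tag{13}
$$

Next, use $(2x-4y)_+\le4(\sqrt x-\sqrt y)^2$ and the fact that passing to a partition does not increase $H$. By (12),
$$
\|w-w_0\|_1\le4H^2(f_a,w_0)+\frac{6|\mathcal I|\log n}{n}.
$$
Together with $\|w_0-\tilde f\|_1=4R\eta$ and (4), this gives
$$
H^2(f_a,w)\lesssim H^2(f_a,\tilde f)+\eta. \tag{14}
$$

Equivalence of norms on polynomials shows that, for every polynomial $\psi$ of degree at most $2r$ and every integrable $q$,
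$$
\sup_I|\psi|\le\frac C{|I|}\int_I|\psi|,\qquad \sup_I|\Pi q|\le\frac C{|I|}\int_I|q|. \tag{15}
$$
The expectation of $J_n$ over batch 5 is $Q(\hat g_1,\hat g_2)$, where
$$
Q(\varphi,\psi)=\int_\Omega\varphi\psi\,\frac{2w-f_a}{w^2}.
$$
For $\varphi,\psi\in V$, (13) and (15) give $\int_I|\varphi\psi|f_a\le Cw_I\int_I|\varphi\psi|$. Hence
$$
|Q(\varphi,\psi)|\le C\int_\Omega\frac{|\varphi\psi|}{w}. \tag{16}
$$

### C. The Bias

Let $G=\mathbb E\hat g_j=\Pi Sf_a$. With $\nu=U_a*P$, we have $f_a=A\nu$, $g_a=B\nu$, and $\|\nu\|_2\le\sqrt n$. Lemma 1 gives
$$
\|Sf_a-g_a\|_1\le\sqrt{4R}\,\Lambda\delta\sqrt n\le1/n. \tag{17}
$$
By (15) and (13), $\sup_I|G|\le C(RF_I+1/n)/|I|\le CRw_I$. Moreover, $\Pi$ is bounded on $L^1$ by (15), and it fixes $V_0$. Using (F2), we obtain
$$
|G|\le CRw,\qquad\|G-g_a\|_1\lesssim\eta. \tag{18}
$$

Put $h=G/w$, $h_a=g_a/f_a$, and $\mathcal E=\int(h-h_a)^2f_a$. Then
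$$
Q(G,G)=J_a-\mathcal E+2\int h\,(G-g_a).
$$
To bound $\mathcal E$, write $d=\sqrt{f_a}-\sqrt w$ and observe that
$$
(h-h_a)f_a=(G-g_a)+h(f_a-w)=(G-g_a)+h\big(2\sqrt{f_a}\,d-d^2\big).
$$
Multiply by $h-h_a$ and integrate. Since $|h|,|h_a|\le CR$,
$$
\mathcal E\le CR\|G-g_a\|_1+CR\sqrt{\mathcal E}\,H(f_a,w)+CR^2H^2(f_a,w).
$$
Solving for $\mathcal E$ and using (14) and (18) gives
$$
|Q(G,G)-J_a|\lesssim\eta+H^2(f_a,\tilde f). \tag{19}
$$

### D. The Variance

Let $\xi_j=\hat g_j-G$, and let $\Sigma$ be the covariance operator of $\xi_j$ on $V$. We first show that
$$
\|\Sigma\|_{\rm HS}\lesssim\eta^2. \tag{20}
$$
Let $\Gamma=\mathbb E[U_a(\cdot-Y)\otimes U_a(\cdot-Y)]$. Then $0\preceq\Sigma\preceq n^{-1}\Pi S\Gamma S^*\Pi$, so
$$
\|\Sigma\|_{\rm HS}\le\frac{\Lambda^2}n\min\big\{\sqrt{\dim V}\,\|\Gamma\|,\ \|\Gamma\|_{\rm HS}\big\}.
$$
If $s>1$, then $\|\Gamma\|\le\|f\|_\infty\lesssim1$ by (F3), and (20) follows from (4).

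If $s\le1$, then $a=\ell$. With $\tilde Y$ an independent copy of $Y$,
$$
\|\Gamma\|_{\rm HS}^2=\mathbb E\langle U_a(\cdot-Y),U_a(\cdot-\tilde Y)\rangle^2\le a^{-1}\|f_a\|_2^2 .
$$
For $a\le t\le1$, the function $U_t*f-U_{2t}*f=\frac12U_t*(f-f(\cdot-t))$ has $L^2$ norm $\lesssim t^{s-1/2}$ by (F1). Summing over $t=a,2a,4a,\dots$ up to 1 gives $\|f_a\|_2\lesssim1+\ell^{s-1/2}$. Thus $\|\Sigma\|_{\rm HS}\lesssim1/(n\sqrt\ell)+\eta/(n\ell)$, and (20) again follows from (4).

By (16) and (18), $|Q(G,\psi)|\lesssim\|\psi\|_2$ on $V$. By (16) and (13), $Q$ has operator norm at most $C/\eta$ on $V$. Since $\xi_1$ and $\xi_2$ are independent and centered,
$$
\mathbb E\,Q(G,\xi_j)^2\lesssim\|\Sigma\|\lesssim\eta^2,\qquad
\mathbb E\,Q(\xi_1,\xi_2)^2\le\frac{C\|\Sigma\|_{\rm HS}^2}{\eta^2}\lesssim\eta^2. \tag{21}
$$

It remains to bound the fluctuation due to batch 5. Let $v(y)=\mathbb E\xi_1(y)^2$ and $t_I=\int_Iv$. By (15), $v\le Ct_I/|I|$ on $I$. Also, $t_I$ is the trace of an $r\times r$ diagonal block of $\Sigma$, so $\sum_It_I^2\le r\|\Sigma\|_{\rm HS}^2$. Using (13) and (18),
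$$
\begin{aligned}
\mathbb E\big(J_n-Q(\hat g_1,\hat g_2)\big)^2
&\le\frac1n\int\frac{(G^2+v)^2f_a}{w^4}\\
&\le\frac{CR^4}n+C\sum_I\frac{t_I^2}{n|I|w_I^3}\\
&\le\frac{CR^4}n+\frac{C\|\Sigma\|_{\rm HS}^2}{\eta^2}\lesssim\eta^2 .
\end{aligned}\tag{22}
$$

Combine (10), (19), (21), and (22), and average over batches 1 and 2 using (11). The failure of (12) contributes at most $R^2/n$. The total error is $\lesssim\eta$. ∎

## Appendix D. A Proof of Theorem 3

The testing tools used below are standard: the $\chi^2$ method for mixtures and Assouad's lemma [21], and moment matching [17].

### A. The Noise Densities

Let $\kappa$ be a $C^\infty$ density supported on $[0,1]$, and write $\kappa_t=t^{-1}\kappa(\cdot/t)$. Put $K=\max(1,6/s)$ and $\ell_j=(j!)^{-K}$. Define a density on $[0,1]$ by
$$
q(z)=c_0\sum_{j\ge2}\ell_j^s\,\kappa_{\ell_j}(z-1/j),
$$
where $c_0$ is a normalizing constant. For every fixed integer $k>s$,
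$$
\|\Delta_t^kq\|_1\le C\sum_j\ell_j^s\min\{1,|t/\ell_j|^k\}\le C|t|^s. \tag{23}
$$
Let $m$ be a $C^\infty$ density that is supported on $[-2,3]$ and positive on $[-1,2]$. Set
$$
p_1(z)=\frac{q(z)+q(z-5)+m(z+5)+m(z-10)}4,\qquad p_2(z)=\frac{q(z)+q(z-5)}2 .
$$
Both belong to $\mathcal Z_s(L_0)$ for some $L_0$.

Given $\beta>0$, let $i\ge2$ be the smallest index with $n\ell_i^\beta i^5\le1$. In this appendix, $\ell$ denotes $\ell_i$. The index $i$ is of order $\log n/\log\log n$, and its minimality gives
$$
n^{-1/\beta}\lesssim\ell\le n^{-1/\beta}. \tag{24}
$$
All inputs below are supported on $[0,b]\cup[5,5+b]$, where $1/(8i^2)\le b\le1/(4i^2)$. The windows
$$
E_t=5t+1/i+[0,b+\ell],\qquad t=0,1,2,
$$
contain all outputs produced by the $i$th term of $q$. They contain no outputs produced by its other terms, because $b+\ell<1/(i(i+1))$.

### B. Part 1

Take $p=p_1$ and $\beta=2s+1/2$, and fix an integer $k>2s+1$. Choose an integer $D$ such that $b=D(k+2)\ell$ lies in the stated range, and let $x_j=j(k+2)\ell$ for $0\le j<D$. For $\theta\in\mathbb R^D$, put
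$$
\psi_\theta=\frac{2^{-k}}b\,\Delta_{-\ell}^k\sum_j\theta_j1_{[x_j,x_j+\ell)},\qquad \pi=\frac1b1_{[0,b]}.
$$
If $\theta\in[-1,1]^D$, then $|\psi_\theta|\le\pi$. Let $P_\theta$ have density
$$
\tfrac12(\pi+\psi_\theta)(x)+\tfrac12(\pi-\psi_\theta)(x-5),
$$
and let $f_\theta,g_\theta,J_\theta$ be the corresponding quantities in (2).

*Separation.* On $[5,7]$, the terms involving $m$ do not contribute, and the two perturbations of the density cancel. There,
$$
f_\theta(y)=f_0(y)=\tfrac14(q*\pi)(y-5),\qquad (g_\theta-g_0)(y)=\tfrac58(q*\psi_\theta)(y-5).
$$
On $E_1$, only the $i$th term of $q$ contributes, so $f_0\le C\ell^s/b$. On the block $B_j=5+1/i+[x_j,x_j+(k+2)\ell]$, the function $g_\theta-g_0$ equals $\theta_j\ell^s/b$ times a fixed nonzero function, translated and dilated by $\ell$. Hence, for $\theta\in\{\pm1\}^D$,
$$
\int_{B_j}\frac{(g_\theta-g_0)^2}{f_0}\ge\frac{c\,\ell^s}{D}. \tag{25}
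$$
The pair $(f_\theta,g_\theta)$ is affine in $\theta$, and $(f,g)\mapsto g^2/f$ is convex. Using convexity outside $E_1$ and expanding the square on $E_1$ gives
$$
J_\theta+J_{-\theta}-2J_0\ge2\int_{E_1}\frac{(g_\theta-g_0)^2}{f_0}\ge2c\,\ell^s .
$$
Thus $J_\theta\ge J_0+c\ell^s$ for at least half of the sign vectors.

*Indistinguishability.* Let $\bar f_\theta=f_0+\varphi_\theta$, where
$$
\varphi_\theta(y)=\tfrac18\big[(q*\psi_\theta)(y)-(q*\psi_\theta)(y-10)\big].
$$
This is the density obtained from $f_\theta$ by setting $\theta=0$ in the terms involving $m$. Therefore $\|f_\theta-\bar f_\theta\|_1\le C\|\Delta_\ell^km\|_1\le C\ell^k=o(1/n)$.

The terms involving $m$ also ensure that $\bar f_\theta\ge c$ on $[0,2]\cup[10,12]$, which contains the support of $\varphi_\theta$. By (23) and Young's inequality, for all $\theta\in\mathbb R^D$,
$$
\|\varphi_\theta\|_2^2\le C\ell^{2s+1}b^{-2}|\theta|^2. \tag{26}
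$$
Consequently, $\int\varphi_\theta\varphi_{\theta'}/f_0=\theta^{\mathsf T}\mathsf G\theta'$ for a matrix with $\|\mathsf G\|\le C\ell^{2s+1}b^{-2}$.

Let $\theta,\theta'$ be independent uniform sign vectors. The $\chi^2$ divergence of $\mathbb E_\theta\bar f_\theta^{\otimes n}$ from $f_0^{\otimes n}$ satisfies
$$
1+\chi^2=\mathbb E(1+\theta^{\mathsf T}\mathsf G\theta')^n\le\mathbb E\,e^{n^2|\mathsf G\theta|^2/2}\le e^{n^2D\|\mathsf G\|^2/2}\le e^{Cn^2\ell^{4s+1}i^6}\to1 .
$$

For any estimator $\hat J$, consider the event $\{\hat J\ge J_0+c\ell^s/2\}$. Its probabilities under $P_0$ and under the random input $P_\theta$ differ by $o(1)$. The probabilities of an error of at least $c\ell^s/2$ in these two experiments therefore sum to at least $1/2-o(1)$. Part 1 follows from (24).

### C. Part 2

Use the same family with $\beta=2s+1$. The excess risk is the squared $L^2(f_\theta)$ distance from $\hat x_n$ to $y-g_\theta/f_\theta$. On $B_j$, we have $f_\theta=f_0$, and this target depends only on $\theta_j$. By (25), its two possible values are at squared distance at least $c\ell^s/D$.

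If $\theta$ and $\theta'$ differ in one coordinate, then (26) gives $nH^2(\bar f_\theta,\bar f_{\theta'})\le Cn\ell^{2s+1}i^4\to0$. Their sample laws are thus at total variation distance $o(1)$. Assouad's lemma gives an excess risk of at least $c\ell^s\gtrsim n^{-s/(2s+1)}$.

### D. Part 3

Take $p=p_2$, $\beta=s+1$, $N=\lceil\log n\rceil$, and $M=N^2$. Choose $D$ such that $b=3D\ell$ lies in the stated range, and let $x_j=(3j+1)\ell$ for $0\le j<D$. For $W\in[0,M]^D$, define the discrete input
$$
P_W=\frac1{D(M+1)}\sum_j\Big[\delta_{x_j}+W_j\delta_{x_j+5}+\frac{M-W_j}2\big(\delta_{x_j+5-\ell}+\delta_{x_j+5+\ell}\big)\Big].
$$
With $\omega_j=2W_j/M-1\in[-1,1]$, write $P_W=P_*+\sum_j\omega_j\sigma_j$. Each $\sigma_j$ is a multiple of a second difference of point masses, and
$$
\sum_j|\sigma_j|\le P_*,\qquad\|\phi*\sigma_j\|_1\le\frac{\|\Delta_\ell^2\phi\|_1}{D}\quad(\phi\in L^1). \tag{27}
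$$

*The MMSE.* On $E_0\cup E_2$, the output determines the input. On $E_1$, the only ambiguity is between $x_j$ and $x_j+5$, with odds $1:W_j$.

Let $\bar p$ be $p_2$ with the $i$th term of $q$ deleted from both copies. The outputs outside the three windows contribute
$$
\min_{|h|\le6}\int_{(E_0\cup E_1\cup E_2)^c}\Big[(z^2\bar p)*P_W-2h\,\big((z\bar p)*P_W\big)+h^2\,(\bar p*P_W)\Big].
$$
By (27), this differs from its value at $P_*$ by at most
$$
C\max_{t\in\{0,1,2\}}\|\Delta_\ell^2(z^t\bar p)\|_1\le C\sum_{j>i}\ell_j^s+C\sum_{j<i}\ell_j^s(\ell/\ell_j)^2\le C\ell^si^{-Ks}\le C\ell^sN^{-3}.
$$
Here we used $s\le1$, $Ks\ge6$, and $i\ge\sqrt N$. Hence, for a number $m_*$ that does not depend on $W$,
$$
\operatorname{mmse}(P_W,p_2)=m_*+\frac{25c_0\ell^s}{2(M+1)}\cdot\frac1D\sum_j\frac{W_j}{1+W_j}+O(\ell^sN^{-3}). \tag{28}
$$

*Two priors.* Let $T+N$ be binomial with parameters $2N$ and $1/2$. Under the first prior, the $W_j$ are independent copies of $T^2$ conditioned on $T$ being even. Under the second, condition on $T$ being odd.

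We have $\mathbb E[(-1)^Te^{\mathrm itT}]=\sin^{2N}(t/2)$. Differentiating at zero shows that the two laws of $W_j$ have equal moments of all orders below $N$. Integrating against $e^{-|t|}$ shows that their means of $1/(1+W_j)$ differ by
$$
\int_{\mathbb R}\sin^{2N}(t/2)\,e^{-|t|}\,dt\ge cN^{-1/2}.
$$
The average in (28) has standard deviation at most $D^{-1/2}=o(N^{-1/2})$. With probability tending to one, the MMSE values under the two priors thus lie in intervals separated by $c\ell^sN^{-5/2}$.

*Indistinguishability.* Let $\varphi_j=p_2*\sigma_j$. By (27), the output density can be written as
$$
f_*+\sum_j\big(|\varphi_j|+\omega_j\varphi_j\big),
$$
where $f_*\ge0$ does not depend on $W$. The $j$th component is nonnegative. Its mass is $\|\varphi_j\|_1$, which does not depend on $W$ and is at most $C\ell^s/D\le1/n$ by (23).

Label each sample by the component that generated it. The probability that some label $j$ occurs at least $N$ times is at most $D/N!\to0$. Given any other labeling, the joint density is a polynomial of degree less than $N$ in each $W_j$, so it has the same average under both priors.

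The two mixtures are therefore at total variation distance $o(1)$. Hence $\mathcal R_n(p_2,\mathcal P_0)\ge c\ell^sN^{-5/2}\gtrsim n^{-s/(s+1)}$. ∎

## Appendix E. A Proof of Theorem 4

A log-concave density is bounded and has exponential tails. Enlarge $L$ accordingly and truncate as in Appendix C, now with $\chi=1_{[-1/2,1/2]}$. The truncated density $p$ is log-concave, and both $p$ and $zp$ have total variation $\lesssim1$.

The kernel $p(y-x)$ has monotone likelihood ratio, so $\mathbb E[X|Y=y]$ has a nondecreasing version [22]. The maximum in (2) is therefore attained in the class $\mathcal H$ of functions on $\Omega$ whose supremum norm and total variation are at most $5R$.

Take $a=1/n$, $\hat f=n^{-1}\sum_iU_a(\cdot-Y_i)$, and $\hat g=S\hat f$. Estimate $J$ by
$$
\hat J=\sup_{h\in\mathcal H}\int(2h\hat g-h^2\hat f).
$$
Write $\|\xi\|_*=\sup_t|\int_{-2R}^t\xi|$. Integration by parts gives
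$$
|\hat J-J|\lesssim\|\hat g-g\|_*+\|\hat f-f\|_* .
$$
By bounded variation and (17), the biases of $\hat f$ and $\hat g$ are $\lesssim1/n$ in $L^1$.

Let $\xi$ be either $\hat f-\mathbb E\hat f$ or $\hat g-\mathbb E\hat g$. Since $f\le\|p\|_\infty$, Lemma 1 gives $\mathbb E(\int_I\xi)^2\lesssim|I|/n$ for every interval $I$. It also gives $\mathbb E\|\xi\|_2^2\lesssim1/(na)=1$. On each dyadic partition of $\Omega$, therefore,
$$
\mathbb E\max_I\Big|\int_I\xi\Big|\le\Big(\sum_I\mathbb E\Big(\int_I\xi\Big)^2\Big)^{1/2}\lesssim n^{-1/2}.
$$
Every interval $[-2R,t]$ is a union of at most one dyadic interval from each of $O(\log n)$ levels and a remainder of length at most $1/n$. The remainder contributes at most $n^{-1/2}\|\xi\|_2$. Thus $\mathbb E\|\xi\|_*\lesssim n^{-1/2}$. Projecting $\mathbb E[Z^2]-\hat J$ onto $[0,R^2]$ gives the required estimator. ∎
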